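\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
\newenvironment{proof}{{\bf Proof:}}{\qquad\hspace*{\fill}$\Box$\medskip}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\MAX}{\mathrm{MAX}}
\newcommand{\tcut}{t_{\mathrm{cut}}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}

\begin{document}

\title{An elementary proof of the Maxwell time formula and the cut time bound on regular solvable three-dimensional Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main results of Da Silva, Grama, Novaes and Quispe Tusco on the contact sub-Riemannian problem on regular solvable three-dimensional Lie groups. These results describe the Maxwell set through the period of a perturbed pendulum, and bound the cut time of every geodesic by that period. We read the state of the pendulum from the $\R$-component of the geodesic and its derivative, after which the Maxwell set is determined by comparing two signs. The cut time bound follows from two explicit competitor curves. The proof needs no phase portrait, no continuity of the period and no conjugate points.
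\end{abstract}

\section{Introduction}

A standard way of showing that a sub-Riemannian geodesic stops being optimal is to find a symmetric geodesic that reaches the same point at the same time. Such Maxwell points were computed with elliptic functions on $\mathrm{SE}(2)$ \cite{MS, Sa} and on $\mathrm{SH}(2)$ \cite{BSB}. More recently, the cut time was determined on the affine-additive group \cite{BPST}.

Da Silva, Grama, Novaes and Quispe Tusco \cite{DGNQ} treated the \emph{regular} groups $\R\times_\rho\R^2$, where $\rho_s=\rme^{s\theta}$ and $\det\theta\cdot\tr\theta\neq0$. There the geodesics $(z(t),w(t))$ are driven by a perturbed pendulum, with period $\tau$. They describe the Maxwell set of the symmetries of the pendulum in terms of $\tau$ \cite[Theorem 4.6]{DGNQ}, and show that the cut time never exceeds $\tau$ \cite[Theorem 4.10]{DGNQ}. Their argument builds the global phase portrait with the Poincar\'e--Bendixson Theorem, extends the period continuously, characterizes it by crossing times, and classifies the zeros of $z$. Geodesics without Maxwell points are then reached by a limit argument and the theory of conjugate points.

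Our purpose is to prove both theorems, for all initial covectors, without any of these steps. Conservation of the momentum $p$ dual to $w$ shows that the state of the pendulum is the pair $(\dot z,p\rho_z)$. Regularity makes $s\mapsto p\rho_s$ injective when $p\neq0$. Hence the pendulum returns to its initial state exactly when $(z,\dot z)$ does, and this replaces the whole qualitative analysis. The only result of sub-Riemannian geometry that we use is the Pontryagin Maximum Principle in the contact case.

Several ingredients come from earlier work. Conservation of $p$ appears in \cite[Section 4.1.1]{DGNQ}, where it serves only to exclude zeros of $w$, and we repeat that short argument. Reduction to one degree of freedom, with loss of optimality after one period, is known for jet spaces \cite{BM} and for $\mathrm{SE}(2)$ \cite{WKB}; see \cite{BLP} for metabelian nilpotent groups. Pairs of geodesics that meet after one period also govern the Riemannian geometry of Sol \cite{CS, Tr}, and our first competitor is a version of this idea. In \cite{BM, CS, WKB}, a geodesic starting at a turning point is handled with a conjugate point. We avoid that case by reversing a period in the interior of the geodesic, where the starting time can be chosen freely. Our second competitor, a small sinusoid, handles the centers of the pendulum, where there is no oscillation to reverse.

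Section 2 states the problem. Section 3 relates the pendulum to the function $z$ and introduces its symmetries. Section 4 proves the two main results, Theorems \ref{maxwell} and \ref{cut}.

\section{Preliminaries}

We begin by fixing the notation, which follows \cite{DGNQ}.

\subsection{The sub-Riemannian problem on $G(\theta)$}

Let $\theta$ be a real $2\times2$ matrix with $\det\theta\cdot\tr\theta\neq0$, and put $\rho_s=\rme^{s\theta}$. The group $G(\theta)$ is $\R\times\R^2$ with the product $(z,w)(z',w')=(z+z',w+\rho_zw')$. Fix $\eta\in\R^2$ such that $\{\eta,\theta\eta\}$ is a basis. Declaring the left-invariant fields $(1,0)$ and $(0,\rho_z\eta)$ orthonormal defines a contact sub-Riemannian structure. A bounded measurable control $(u_1,u_2)$ on $[0,T]$ produces the horizontal curve
\begin{equation}\label{curve}
z(t)=\int_0^tu_1(s)\,ds,\qquad w(t)=\int_0^tu_2(s)\,\rho_{z(s)}\eta\,ds,
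\end{equation}
of length $\int_0^T\sqrt{u_1^2+u_2^2}\,dt$. The curve is \emph{optimal} if no horizontal curve with the same endpoints is shorter.

\subsection{Normal extremals}

Write covectors as $(\mu,p)$, where $\mu\in\R$ is dual to $z$ and the row vector $p$ is dual to $w$. The normal Hamiltonian $H=\frac12\bigl(\mu^2+(p\rho_z\eta)^2\bigr)$ gives the equations
\begin{equation}\label{hamilton}
\dot z=\mu,\qquad \dot w=(p\rho_z\eta)\,\rho_z\eta,\qquad
\dot\mu=-(p\rho_z\eta)(p\rho_z\theta\eta),\qquad \dot p=0.
\end{equation}
The initial covectors at the identity with $H=1/2$ form the cylinder
$$C=\{(\mu,p):\ \mu^2+(p\eta)^2=1\}.$$
For $\lambda=(\mu_0,p)\in C$, the solution of (\ref{hamilton}) has $|\dot z|=|\mu|\leq1$, so it exists for all times. Its projection is the unit-speed geodesic $g(t)=(z(t),w(t))=\Exp(\lambda,t)$.

We use the Pontryagin Maximum Principle \cite[Chapter 12]{AS} in the following form, which holds because contact structures have no nonconstant abnormal trajectories \cite[Proposition 4.38]{ABB}.

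\begin{theorem}\label{pmp}
Every optimal unit-speed curve starting at the identity has the form $t\mapsto\Exp(\lambda,t)$ with $\lambda\in C$. In particular, it is smooth.
\end{theorem}

\section{The Vertical Part and its Symmetries}

In this section we prove the two lemmas on which the main results rest.

\subsection{The pendulum and its period}

The vertical part of an extremal is its covector, left-translated to the identity. Since $p$ is constant, it is the curve
\begin{equation}\label{vertical}
\lambda(t)=\bigl(\mu(t),\,p\rho_{z(t)}\bigr)\in C.
\end{equation}
As $\{\eta,\theta\eta\}$ is a basis, the relations $\cos\varphi=\mu$, $\sin\varphi=p\eta$, $r=p\theta\eta$ define coordinates $(\varphi,r)\in\mathbb{S}^1\times\R$ on $C$. Along (\ref{vertical}) they read
$$\cos\varphi(t)=\mu(t),\qquad\sin\varphi(t)=p\rho_{z(t)}\eta,\qquad r(t)=p\rho_{z(t)}\theta\eta.$$
Thus the geodesic has control $(u_1,u_2)=(\cos\varphi,\sin\varphi)$. Differentiating, and using $\theta^2=\tr\theta\cdot\theta-\det\theta\cdot I$, we recover the perturbed pendulum
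\begin{equation}\label{pendulum}
\dot\varphi=r,\qquad\dot r=-\tfrac{\det\theta}{2}\sin2\varphi+\tr\theta\;r\cos\varphi.
\end{equation}
Its equilibria are the two points with $p=0$ and the two points with $\mu=r=0$.

\begin{definition}
If $\lambda(t)$ is nonconstant and periodic, $\tau(\lambda)$ is its least period. If $\det\theta<0$ and $\lambda$ is one of the \textbf{centers} $(\varphi,r)=(\pm\pi/2,0)$, then $\tau(\lambda)=2\pi/\sqrt{-\det\theta}$. In all other cases, $\tau(\lambda)=+\infty$.
\end{definition}

This is the period function of \cite[Section 3.1.1]{DGNQ}, including its values at the equilibria.

\begin{lemma}\label{return}
If $p\neq0$, then for all $t,t'\in\R$,
$$\lambda(t)=\lambda(t')\quad\iff\quad z(t)=z(t')\ \mbox{ and }\ \mu(t)=\mu(t').$$
\end{lemma}

\begin{proof}
By (\ref{vertical}), it suffices to show that $p\rho_s=p$ forces $s=0$. If $p\rho_s=p$, then $1$ is an eigenvalue of $\rme^{s\theta}$, so $s\operatorname{Re}\kappa=0$ for some eigenvalue $\kappa$ of $\theta$. A real eigenvalue is nonzero because $\det\theta\neq0$, and a nonreal one has real part $\frac12\tr\theta\neq0$. Hence $s=0$.
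\end{proof}

\subsection{Symmetries of the exponential map}

Fix $\lambda=(\mu_0,p)\in C$ and $T>0$. Substitution in (\ref{pendulum}) shows that
$$\varphi_1(t)=-\varphi(t),\qquad\varphi_2(t)=\pi+\varphi(T-t),\qquad\varphi_3(t)=\pi-\varphi(T-t),$$
with $r_i=\dot\varphi_i$, are again solutions. Let $\lambda_i\in C$ be their initial points. The maps $\varepsilon_i(\lambda,T)=(\lambda_i,T)$ and the identity form the Klein four-group $\mathcal K$ considered in \cite{DGNQ}. In the coordinates $(\mu,p)$, formula (\ref{vertical}) gives
\begin{equation}\label{reflected}
\lambda_1=(\mu_0,-p),\qquad\lambda_3=\bigl(-\mu(T),\,p\rho_{z(T)}\bigr).
\end{equation}

\begin{lemma}\label{endpoints}
If $\Exp(\lambda,T)=(z,w)$, then the points $\Exp(\lambda_i,T)$, $i=1,2,3$, are respectively
$$(z,-w),\qquad(-z,-\rho_{-z}w),\qquad(-z,\rho_{-z}w).$$
\end{lemma}

\begin{proof}
Changing the sign of $\varphi$ changes the sign of $u_2$, and hence of $w$, in (\ref{curve}). This gives the first formula. Since $\varphi_2=-\varphi_3$ modulo $2\pi$, it also reduces the second formula to the third. The control of $\varphi_3$ is $(-u_1(T-t),u_2(T-t))$, so the corresponding curve has $z_3(t)=z(T-t)-z(T)$ and
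$$w_3(T)=\rho_{-z(T)}\int_0^Tu_2(T-t)\,\rho_{z(T-t)}\eta\,dt=\rho_{-z(T)}w(T),$$
as required.
\end{proof}

\section{Maxwell points and loss of optimality}

We now prove the two main results. The second proof does not depend on the first.

\subsection{The Maxwell set and the first Maxwell time}

\begin{definition}
The \textbf{Maxwell set} of $\mathcal K$ is $\MAX=\MAX_1\cup\MAX_2\cup\MAX_3$, where
$$\MAX_i=\{(\lambda,T)\in C\times(0,+\infty):\ \lambda_i\neq\lambda,\ \ \Exp(\lambda_i,T)=\Exp(\lambda,T)\}.$$
The \textbf{first Maxwell time} is $t_1^{\MAX}(\lambda)=\inf\{T>0:(\lambda,T)\in\MAX\}$, with $\inf\emptyset=+\infty$.
\end{definition}

\begin{theorem}\label{maxwell}
The Maxwell set is
$$\MAX=\Bigl\{(\lambda,n\tau(\lambda)):\ n=1,2,\ldots,\ \ \tau(\lambda)<+\infty,\ \ \lambda\notin\{\pm\tfrac\pi2\}\times\R\Bigr\}.$$
Consequently, $t_1^{\MAX}(\lambda)=\tau(\lambda)$ if $\lambda\notin\{\pm\frac\pi2\}\times\R$, and $t_1^{\MAX}(\lambda)=+\infty$ otherwise.
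\end{theorem}

\begin{proof}
Let $\lambda=(\mu_0,p)$ and $T>0$. The condition $\lambda\notin\{\pm\frac\pi2\}\times\R$ means $\mu_0\neq0$.

If $p=0$, then $\tau(\lambda)=+\infty$, $\lambda_1=\lambda$ and $z(T)=\pm T\neq0$. By Lemma \ref{endpoints}, $(\lambda,T)$ belongs to neither side of the claimed equality.

Let $p\neq0$. Then $\sin\varphi$ and $\dot\varphi=r$ never vanish together, since they are the values of $p\rho_z\neq0$ on a basis. Therefore, by (\ref{hamilton}),
$$p\,w(T)=\int_0^T\sin^2\varphi(t)\,dt>0.$$
So $w(T)\neq0$. By Lemma \ref{endpoints}, $(\lambda,T)$ lies in neither $\MAX_1$ nor $\MAX_2$, and it lies in $\MAX_3$ if and only if $z(T)=0$ and $\lambda_3\neq\lambda$.

When $z(T)=0$, conservation of $H$ gives $\mu(T)=\pm\mu_0$, and (\ref{reflected}) gives $\lambda_3=(-\mu(T),p)$. Hence
$$\begin{aligned}
(\lambda,T)\in\MAX&\iff z(T)=0\ \mbox{ and }\ \mu(T)=\mu_0\neq0\\
&\iff\lambda(T)=\lambda\ \mbox{ and }\ \mu_0\neq0,
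\end{aligned}$$
where the second equivalence is Lemma \ref{return}. A point with $p\neq0$ and $\mu_0\neq0$ is not an equilibrium. For such a point, $\lambda(T)=\lambda$ holds exactly when $\tau(\lambda)$ is finite and $T$ is an integer multiple of it.
\end{proof}

\subsection{An upper bound for the cut time}

The \textbf{cut time} $\tcut(\lambda)$ is the supremum of the times $T$ such that $g(t)=\Exp(\lambda,t)$ is optimal on $[0,T]$. Subarcs of optimal curves are optimal, so $\tcut(\lambda)\leq T$ whenever $g$ is not optimal on $[0,T]$.

\begin{theorem}\label{cut}
For every $\lambda\in C$, we have $\tcut(\lambda)\leq\tau(\lambda)$.
\end{theorem}

\begin{proof}
We may assume that $\tau=\tau(\lambda)$ is finite. It suffices to fix $T>\tau$ and prove that $\tcut(\lambda)\leq T$.

\medskip
\emph{Case 1: $\lambda(t)$ is nonconstant.} Then $p\neq0$, and $z$ and $\dot z=\mu$ are $\tau$-periodic by Lemma \ref{return}. The function $\dot z=\cos\varphi$ does not vanish on an interval, since otherwise $\lambda$ would be an equilibrium. Choose $s\in(0,T-\tau)$ with $\dot z(s)\neq0$, and reverse time on $[s,s+\tau]$ by setting
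$$\sigma(t)=\begin{cases}2s+\tau-t,&t\in[s,s+\tau],\\ t,&t\in[0,T]\setminus[s,s+\tau].\end{cases}$$
Since $z(s)=z(s+\tau)$, the function $\tilde z=z\circ\sigma$ is continuous and piecewise smooth. The control $(\dot{\tilde z},u_2\circ\sigma)$ produces a unit-speed curve $\tilde g=(\tilde z,\tilde w)$. We have $\tilde z(T)=z(T)$ and, as $\sigma$ preserves Lebesgue measure,
$$\tilde w(T)=\int_0^Tu_2(\sigma(t))\,\rho_{z(\sigma(t))}\eta\,dt=w(T).$$
So $\tilde g$ and $g|_{[0,T]}$ have the same endpoints and the same length. At $t=s$, the derivative of $\tilde z$ jumps from $\dot z(s)\neq0$ to $-\dot z(s+\tau)=-\dot z(s)$. By Theorem \ref{pmp}, $\tilde g$ is not optimal, and hence neither is $g|_{[0,T]}$.

\medskip
\emph{Case 2: $\lambda$ is a center.} Then $g(t)=(0,\pm t\eta)$, and $\omega=2\pi/T$ satisfies $\omega^2<-\det\theta$. Write $\rho_x\eta=a(x)\eta+b(x)\theta\eta$. The exponential series and the identity $\theta^2=\tr\theta\cdot\theta-\det\theta\cdot I$ give
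$$a(x)=1-\tfrac12\det\theta\;x^2+O(x^3),\qquad b(x)=x+O(x^2).$$
Thus, for every sufficiently small $\delta>0$,
\begin{equation}\label{ab}
a(x)>1+\tfrac12\omega^2x^2\quad\mbox{ and }\quad x\,b(x)>0\qquad\mbox{ for }0<|x|\leq2\delta.
\end{equation}
Consider $\zeta(t)=\delta\bigl(\cos(\omega t+\alpha)-\cos\alpha\bigr)$, which satisfies $\zeta(0)=\zeta(T)=0$ and $|\zeta|\leq2\delta$. It is nonpositive for $\alpha=0$ and nonnegative for $\alpha=\pi$. By (\ref{ab}) and the Intermediate Value Theorem, we can choose $\alpha$ with $\int_0^Tb(\zeta)\,dt=0$. By (\ref{curve}), the curve with control $(\dot\zeta,\pm1)$ on $[0,T]$ then ends at
$$(0,\pm L\eta)=g(L),\qquad\mbox{ where }L=\int_0^Ta(\zeta)\,dt.$$
Now $\int_0^T\dot\zeta^2\,dt=\frac12\omega^2\delta^2T$ and $\int_0^T\zeta^2\,dt=(\frac12+\cos^2\alpha)\,\delta^2T$. Hence, by (\ref{ab}), the length of this curve is
$$\int_0^T\sqrt{1+\dot\zeta^2}\,dt\leq\int_0^T\bigl(1+\tfrac12\dot\zeta^2\bigr)dt\leq\int_0^T\bigl(1+\tfrac12\omega^2\zeta^2\bigr)dt<L.$$
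So $g$ is not optimal on $[0,L]$, and $\tcut(\lambda)\leq L$. Since $L\to T$ as $\delta\to0$, we obtain $\tcut(\lambda)\leq T$.
\end{proof}

\begin{remark}
Neither proof needs to know which orbits are periodic, but Lemma \ref{return} also answers that question. With $F(x)=p\rho_x\eta$, equations (\ref{hamilton}) give $\ddot z=-F(z)F'(z)$ and $\dot z^2+F(z)^2=1$. Suppose $\mu_0\neq0$, and let $J$ be the component of $\{|F|<1\}$ containing $0$. The classical formula for the period of a system with one degree of freedom (compare \cite[Proposition 4.1]{BM}) yields
$$t_1^{\MAX}(\lambda)=\tau(\lambda)=2\int_J\frac{dx}{\sqrt{1-F(x)^2}}.$$
This is finite exactly when $J$ is bounded and $F'\neq0$ at both of its endpoints.
\end{remark}

\section{Conclusion and future work}

The description of the Maxwell set and the bound on the cut time follow from formula (\ref{vertical}) and two explicit comparisons of length. Regularity entered only through the absence of eigenvalues of $\theta$ on the imaginary axis. The same proofs therefore apply, with the same group $\mathcal K$, when $\tr\theta=0$ and $\det\theta<0$, which is the case of $\mathrm{SH}(2)$.

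We have not addressed the question, raised in \cite{DGNQ}, of when $\tcut=\tau$. It calls for a lower bound on the cut time, for which the integral formula above may be a useful starting point.

\begin{thebibliography}{99}

\bibitem{ABB} A. Agrachev, D. Barilari and U. Boscain, \emph{A Comprehensive Introduction to Sub-Riemannian Geometry}, Cambridge Studies in Advanced Mathematics 181, Cambridge University Press, 2020.

\bibitem{AS} A. Agrachev and Yu. L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.

\bibitem{BLP} A. Bravo-Doddoli, E. Le Donne and N. Paddeu, \emph{Symplectic reduction of the sub-Riemannian geodesic flow for metabelian nilpotent groups}, arXiv:2211.05846.

\bibitem{BM} A. Bravo-Doddoli and R. Montgomery, \emph{Geodesics in jet space}, arXiv:2109.13835.

\bibitem{BPST} E. Bubani, I. D. Platis, G. I. Simantiras and D. Tsolis, \emph{Sub-Riemannian geodesics in the affine-additive group}, arXiv:2610.03305.

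\bibitem{BSB} Y. A. Butt, Yu. L. Sachkov and A. I. Bhatti, \emph{Maxwell strata and conjugate points in the sub-Riemannian problem on the Lie group SH(2)}, J. Dyn. Control Syst. 22 (2016), 747--770.

\bibitem{CS} M. P. Coiculescu and R. E. Schwartz, \emph{The spheres of Sol}, arXiv:1911.04003.

\bibitem{DGNQ} A. Da Silva, L. Grama, D. D. Novaes and M. Quispe Tusco, \emph{Maxwell strata in the sub-Riemannian problem on solvable, nonnilpotent regular three-dimensional Lie groups}, arXiv:2602.17782.

\bibitem{MS} I. Moiseev and Yu. L. Sachkov, \emph{Maxwell strata in sub-Riemannian problem on the group of motions of a plane}, ESAIM Control Optim. Calc. Var. 16 (2010), 380--399.

\bibitem{Sa} Yu. L. Sachkov, \emph{Conjugate and cut time in the sub-Riemannian problem on the group of motions of a plane}, ESAIM Control Optim. Calc. Var. 16 (2010), 1018--1039.

\bibitem{Tr} M. Troyanov, \emph{The choreography of geodesics in SOL}, arXiv:2601.03726.

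\bibitem{WKB} Y. Wang, S. Ku and A. Bravo-Doddoli, \emph{Metric lines in the special Euclidean group on the plane}, arXiv:2408.13873.

\end{thebibliography}

\end{document}
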